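# A short proof of strong convergence for a single projection algorithm for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong convergence theorem of Okeke, Bello and Oyewole for an anchored single projection method in a real reflexive Banach space. The problem is assumed solvable. The operator is Lipschitz continuous on the space, and pseudomonotone and weakly sequentially continuous on the feasible set. The Bregman function is strongly convex and uniformly Fréchet differentiable on bounded sets. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. It also identifies the limit and weakens the conditions on the parameters to $\alpha_n\to0$ and $\sum\alpha_n(1-\delta_n)=\infty$. An example shows that Lipschitz continuity on the feasible set alone is not enough.

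**Keywords** Variational inequalities · Pseudomonotone mapping · Halpern iteration · Bregman distance · Banach spaces

**Mathematics Subject Classification** 65K15 · 47J25 · 65J15 · 90C33

## 1 Introduction

Variational inequalities, studied since the work of Hartman and Stampacchia [8], give a common form to optimality conditions, obstacle problems and network equilibria. Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $\mathcal A:E\to E^*$. The variational inequality problem (VIP) asks for $p\in C$ with

$$\langle \mathcal Ap,v-p\rangle\ge0\qquad\forall v\in C. \tag{1.1}$$

Its solution set is written $Sol(C,\mathcal A)$.

Korpelevich's extragradient method [11] solves monotone Lipschitz problems with two projections per step. In Hilbert space, Tseng [18] replaced the second projection by an explicit correction:

$$y_n=P_C(x_n-\rho\mathcal Ax_n),\qquad x_{n+1}=y_n-\rho(\mathcal Ay_n-\mathcal Ax_n). \tag{1.2}$$

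Vuong [19] and Boţ, Csetnek and Vuong [3] proved weak convergence of these two methods for pseudomonotone, Lipschitz, weakly sequentially continuous operators. Strong convergence is commonly obtained by adding an anchor, following Halpern [7]. See [17] for a single projection method of this type, and [9, 10] for Bregman methods in reflexive spaces.

Okeke, Bello and Oyewole [14, Theorem 3.8] proved strong convergence of an anchored Bregman version of (1.2) with self-adaptive step sizes, recalled below as Algorithm 3.2. After a descent estimate, their proof has four further stages:

1. The iterates are shown to be bounded.
2. A linearized recursion, suited to Xu's lemma [22], is derived using a conjugate function and two auxiliary sequences.
3. Two cases are treated, in the manner of Maingé [12], according to whether the distance to a solution eventually decreases.
4. Weak cluster points are shown to be solutions by perturbing a test point and applying Minty's lemma [5], as in [3, 19].

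Stage 3 can be shortened in known ways. The lemma of Saejung and Yotkaew [16] moves it into a statement about real sequences, and Barros et al. [2] use another such lemma for Halpern iterations in $\mathbb R^n$. One can also absorb the negative residual into the error term of Xu's lemma, a device that we recall from Wang, Wang and Xu [21] and use here. As far as we know, these treatments all retain the boundedness stage and the linearization, and they do not affect stage 4. The perturbation argument is still used in recent work [20].

In this paper we remove stages 1 and 3 and replace stages 2 and 4 by a few lines each. There are two observations.

- We do not linearize at the anchor $u$. An exact identity keeps the Bregman distance from $x_{n+1}$ to $u$ in the recursion, with a negative sign. Wherever the error term is positive, this one quantity makes the iterates bounded and places their weak cluster points closer to $u$ than the nearest solution. The residual forces those cluster points to be solutions, which is a contradiction.
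- Weak limits of approximate solutions can be handled with one fixed test point on a segment in $C$. The same lemma shows that a nearest solution exists, so neither Minty's lemma nor convexity of the solution set is needed.

The Bregman identities we use are classical [1, 4]. The descent estimate is Tseng's, arranged as in the analysis of Nemirovski's prox-method [13], and moving along a segment is Minty's idea. Our contribution is the shorter argument built on the two observations above, which we have not found in the literature. Under Assumption 3.1, it proves the theorem of [14] with weaker conditions on the parameters.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For a differentiable function $f:E\to\mathbb R$, the Bregman distance is

$$\phi_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Throughout, $f$ is *strongly convex* with constant $\sigma>0$, that is,

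$$\phi_f(x,y)\ge\frac\sigma2\|x-y\|^2\qquad\forall x,y\in E. \tag{2.1}$$

It is also *uniformly Fréchet differentiable on bounded sets*: $\phi_f(x+h,x)=o(\|h\|)$ as $h\to0$, uniformly for $x$ in any bounded set.

Each function $\phi_f(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous, and has bounded sublevel sets by (2.1). By reflexivity, it has a unique minimizer on $C$. This is the Bregman projection $z=Proj_C^f(y)$, characterized by $z\in C$ and

$$\langle\nabla f(y)-\nabla f(z),v-z\rangle\le0\qquad\forall v\in C. \tag{2.2}$$

Minimizing $f-\xi$ over $E$, for $\xi\in E^*$, shows in the same way that $\nabla f:E\to E^*$ is bijective. Its inverse is $\nabla f^*$, where $f^*$ is the Fenchel conjugate.

The definition of $\phi_f$ gives

$$\phi_f(p,x)-\phi_f(w,x)=f(p)-f(w)-\langle\nabla f(x),p-w\rangle \tag{2.3}$$

and the three point identity

$$\phi_f(w,x)=\phi_f(w,y)+\phi_f(y,x)+\langle\nabla f(y)-\nabla f(x),w-y\rangle. \tag{2.4}$$

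The right side of (2.3) is affine in $\nabla f(x)$. Therefore, if $\nabla f(w)=\sum_i t_i\nabla f(v_i)$ with $\sum_it_i=1$, then

$$\phi_f(p,w)=\sum_i t_i\big[\phi_f(p,v_i)-\phi_f(w,v_i)\big]. \tag{2.5}$$

The following fact is standard (cf. [15]).

**Lemma 2.1** *If $\{x_k\}$ is bounded and $x_k-y_k\to0$, then $\nabla f(x_k)-\nabla f(y_k)\to0$.*

*Proof* We may assume $t_k=\|x_k-y_k\|>0$. For $\|h\|=t_k$, (2.4) gives

$$\langle\nabla f(y_k)-\nabla f(x_k),h\rangle\le\phi_f(y_k+h,x_k).$$

The right side is $o(t_k)$ uniformly in $h$, since $\|y_k+h-x_k\|\le2t_k$. Divide by $t_k$ and take the supremum over $h$. □

## 3 Main result

We state the hypotheses and the algorithm, prove two lemmas, and deduce the theorem.

**Assumption 3.1** The set $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$, and $\mathcal A:E\to E^*$ and $f:E\to\mathbb R$ satisfy:

- (A1) $\mathcal A$ is pseudomonotone on $C$: for $x,y\in C$, $\langle\mathcal Ax,y-x\rangle\ge0$ implies $\langle\mathcal Ay,y-x\rangle\ge0$;
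- (A2) $\mathcal A$ is $L$-Lipschitz continuous on $E$;
- (A3) $\mathcal A$ is weakly sequentially continuous on $C$;
- (A4) $Sol(C,\mathcal A)\ne\emptyset$;
- (A5) $f$ is strongly convex with constant $\sigma>0$ and uniformly Fréchet differentiable on bounded sets.

**Algorithm 3.2** ([14])

**Initialization:** Take $x_1,u\in E$, $\rho_1>0$, $\mu\in(0,\sigma)$, $\{\alpha_n\}\subset(0,1)$ and $\{\delta_n\}\subset[0,1)$.

**Step 1:** Put

$$y_n=Proj_C^f\big(\nabla f^*(\nabla f(x_n)-\rho_n\mathcal Ax_n)\big), \tag{3.1}$$

and stop if $y_n=x_n$.

**Step 2:** Put

$$z_n=\nabla f^*\big(\nabla f(y_n)-\rho_n(\mathcal Ay_n-\mathcal Ax_n)\big), \tag{3.2}$$

$$\rho_{n+1}=\begin{cases}\min\Big\{\rho_n,\dfrac{\mu\|x_n-y_n\|}{\|\mathcal Ax_n-\mathcal Ay_n\|}\Big\},&\mathcal Ax_n\ne\mathcal Ay_n,\\[4pt] \rho_n,&\text{otherwise}.\end{cases} \tag{3.3}$$

**Step 3:** Put

$$x_{n+1}=\nabla f^*\Big(\delta_n\nabla f(x_n)+(1-\delta_n)\big[\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)\big]\Big), \tag{3.4}$$

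increase $n$ by one and return to Step 1.

**Remark 3.3**

1. Our $\sigma$ and $\mu$ are the $\varrho$ and $\delta$ of [14]. That paper also assumes that $f$ is Legendre and strongly coercive, which we need not assume separately.
2. In [14], $\mathcal A$ is introduced as a Lipschitz map on $C$. However, the algorithm evaluates it at points $x_n$ that may lie outside $C$, and [14, Lemma 3.4] assumes Lipschitz continuity on $E$. We adopt the latter hypothesis (see also [3, Remark 3.3]). Example 5.1 shows that the theorem is false if Lipschitz continuity is required on $C$ alone.
3. The proof of Theorem 3.6 uses (A2) only to obtain $\inf_n\rho_n>0$, and evaluates $\mathcal A$ only on $C$ and at the points $x_n$. It therefore also covers a Lipschitz operator given only on $C$, whenever the iterates stay in $C$.

Two facts can be read off from the algorithm. First, by (3.3) and (A2), $\{\rho_n\}$ is nonincreasing and

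$$\rho_n\ge\min\{\rho_1,\mu/L\},\qquad \rho_{n+1}\|\mathcal Ax_n-\mathcal Ay_n\|\le\mu\|x_n-y_n\|. \tag{3.5}$$

In particular, $\rho_n/\rho_{n+1}\to1$. Second, set

$$e_n=\frac{\nabla f(x_n)-\nabla f(z_n)}{\rho_n}=\frac{\nabla f(x_n)-\nabla f(y_n)}{\rho_n}+\mathcal Ay_n-\mathcal Ax_n. \tag{3.6}$$

Then (2.2), applied to (3.1), says that

$$\langle e_n,v-y_n\rangle\le\langle\mathcal Ay_n,v-y_n\rangle\qquad\forall v\in C. \tag{3.7}$$

If the algorithm stops, then $e_n=0$, so $x_n=y_n$ is a solution. From now on we suppose that it does not stop.

**Lemma 3.4** *Assume (A1) and (A3). Let $\{y_n\}\subset C$ and $\{e_n\}\subset E^*$ be any sequences satisfying (3.7). If $y_n\rightharpoonup q$ and $e_n\to0$, then $q\in Sol(C,\mathcal A)$.*

*Proof* Since $C$ is closed and convex, $q\in C$. Suppose that $\langle\mathcal Aq,w-q\rangle<0$ for some $w\in C$. By (A3), we can fix $t\in(0,1)$ so small that $v=q+t(w-q)\in C$ satisfies $\langle\mathcal Av,w-q\rangle<0$. Then

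$$\langle\mathcal Av,v-y_n\rangle\to t\langle\mathcal Av,w-q\rangle<0,$$

so (A1) gives $\langle\mathcal Ay_n,v-y_n\rangle<0$ for all large $n$. For such $n$,

$$\langle e_n,w-y_n\rangle\le\langle\mathcal Ay_n,w-y_n\rangle<\langle\mathcal Ay_n,w-v\rangle .$$

The left side tends to $0$. By (A3), the right side tends to $(1-t)\langle\mathcal Aq,w-q\rangle<0$, a contradiction. □

For the next lemma, put

$$\beta_n=\alpha_n(1-\delta_n),\qquad r_n=\|x_{n+1}-y_n\|^2+\|y_n-x_n\|^2,\qquad c=\frac{\sigma-\mu}{4}.$$

**Lemma 3.5** *Let Assumption 3.1 hold, let $\alpha_n\to0$ and let $p\in Sol(C,\mathcal A)$. For all large $n$,*

$$\phi_f(p,x_{n+1})\le(1-\beta_n)\phi_f(p,x_n)+\beta_n\Big[\phi_f(p,u)-\phi_f(x_{n+1},u)-\frac{c\,r_n}{\alpha_n}\Big]. \tag{3.8}$$

*Proof* Write $x,y,z,w$ for $x_n,y_n,z_n,x_{n+1}$. Since $p$ is a solution, (A1) gives $\langle\mathcal Ay,p-y\rangle\le0$. Hence $\langle e_n,p-y\rangle\le0$ by (3.7). We use in turn (2.3), this inequality, and (2.4) together with (3.2):

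$$\begin{aligned}
\phi_f(p,z)-\phi_f(w,z)&=\phi_f(p,x)-\phi_f(w,x)+\langle\nabla f(x)-\nabla f(z),p-w\rangle\\
&\le\phi_f(p,x)-\phi_f(w,x)+\langle\nabla f(x)-\nabla f(z),y-w\rangle\\
&=\phi_f(p,x)-\phi_f(w,y)-\phi_f(y,x)+\rho_n\langle\mathcal Ay-\mathcal Ax,y-w\rangle\\
&\le\phi_f(p,x)-\kappa_nr_n .
\end{aligned}$$

Here $\kappa_n=\frac12(\sigma-\mu\rho_n/\rho_{n+1})$, and the last line follows from (2.1), (3.5) and $\|x-y\|\,\|y-w\|\le r_n/2$.

By (3.4), $\nabla f(w)$ is the average of $\nabla f(x)$, $\nabla f(u)$, $\nabla f(z)$ with weights $\delta_n$, $\beta_n$ and $\gamma_n=\beta_n(1-\alpha_n)/\alpha_n$. Apply (2.5), drop the term $-\delta_n\phi_f(w,x)$ and insert the preceding estimate:

$$\phi_f(p,w)\le(1-\beta_n)\phi_f(p,x)+\beta_n\big[\phi_f(p,u)-\phi_f(w,u)\big]-\gamma_n\kappa_nr_n .$$

Since $(1-\alpha_n)\kappa_n\to2c>0$, we have $\gamma_n\kappa_n\ge c\beta_n/\alpha_n$ for all large $n$. □

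We can now prove the convergence theorem.

**Theorem 3.6** *Let Assumption 3.1 hold, and suppose that*

$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n(1-\delta_n)=\infty. \tag{3.9}$$

*Then Algorithm 3.2 either stops at a solution, or generates a sequence $\{x_n\}$ that converges strongly to the unique minimizer of $\phi_f(\cdot,u)$ on $Sol(C,\mathcal A)$.*

*Proof* Lemma 3.4 with $e_n=0$ shows that $Sol(C,\mathcal A)$ is weakly sequentially closed. The function $\phi_f(\cdot,u)$ is weakly lower semicontinuous with bounded sublevel sets, so it attains its minimum on $Sol(C,\mathcal A)$ at some point $p$.

Fix $\varepsilon>0$. We claim that the bracket in (3.8) is at most $\varepsilon$ for all large $n$. Otherwise, along a subsequence,

$$\phi_f(x_{n+1},u)+\frac{c\,r_n}{\alpha_n}\le\phi_f(p,u)-\varepsilon. \tag{3.10}$$

Both terms on the left are nonnegative. Hence, along this subsequence, $x_{n+1}$ is bounded and $r_n\to0$. Passing to a further subsequence, we have $x_{n+1}\rightharpoonup q$, and therefore $y_n\rightharpoonup q$ and $x_n-y_n\to0$. By (3.5), (3.6) and Lemma 2.1, $e_n\to0$. Lemma 3.4 now gives $q\in Sol(C,\mathcal A)$. But (3.10) and weak lower semicontinuity give $\phi_f(q,u)\le\phi_f(p,u)-\varepsilon$, contrary to the choice of $p$.

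Thus, for all large $n$,

$$\phi_f(p,x_{n+1})-\varepsilon\le(1-\beta_n)\big(\phi_f(p,x_n)-\varepsilon\big).$$

Since $\sum\beta_n=\infty$, we have $\prod_{n\ge N}(1-\beta_n)=0$ for every $N$. Iterating the inequality gives $\limsup_n\phi_f(p,x_n)\le\varepsilon$. As $\varepsilon$ is arbitrary, (2.1) yields $x_n\to p$. This holds for every minimizer $p$, so the minimizer is unique. □

**Remark 3.7**

1. Theorem 3.8 of [14] assumes $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\delta_n\le\limsup\delta_n<1$. These conditions imply (3.9), so that theorem is contained in Theorem 3.6. Condition (3.9) also allows $\delta_n\equiv0$, and allows $\delta_n$ to tend slowly to $1$.
2. If $\mathcal A$ is monotone on $C$, then (A3) can be omitted, as noted in [14, Remark 3.9]. Indeed, (A3) enters only through Lemma 3.4. There, choose $v$ using (A2). The contradiction then comes from
$$\langle e_n,v-y_n\rangle\le\langle\mathcal Ay_n,v-y_n\rangle\le\langle\mathcal Av,v-y_n\rangle\to t\langle\mathcal Av,w-q\rangle<0 .$$

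## 4 Application

### 4.1 Application to dynamic user equilibria

Consider the traffic model of [6], which is also treated in [14]. Let $\mathcal P$ be a finite set of paths, let $H=(L^2[t_0,t_1])^{|\mathcal P|}$, and let $H_+$ be its nonnegative cone. The departure profiles that meet the travel demands form a closed convex set $\Lambda\subset H_+$. Given the effective delay operator $\Psi:H_+\to H$, the dynamic user equilibria are the points $h^*\in\Lambda$ such that

$$\langle\Psi(h^*),h-h^*\rangle\ge0\qquad\forall h\in\Lambda .$$

The iterates may leave $H_+$, so $\Psi$ has to be extended. Because Theorem 3.6 requires (A1) and (A3) only on the feasible set, any Lipschitz extension will do. We take $\mathcal Ah=\Psi(h^+)$, where $h^+$ is the positive part of $h$.

**Corollary 4.1** *Suppose that $\Psi$ is Lipschitz continuous on $H_+$, that it is pseudomonotone and weakly sequentially continuous on $\Lambda$, and that an equilibrium exists. Under (3.9), Algorithm 3.2 with $C=\Lambda$, $f=\frac12\|\cdot\|^2$ and $\mathcal Ah=\Psi(h^+)$ either stops at an equilibrium or converges strongly to the equilibrium nearest to $u$.*

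*Proof* The map $h\mapsto h^+$ is nonexpansive and fixes $\Lambda$ pointwise, so Assumption 3.1 holds. □

## 5 An example

The following example justifies the form of (A2). It satisfies every other hypothesis of [14, Theorem 3.8], and its operator is Lipschitz continuous on $C$.

**Example 5.1** Let $E=\mathbb R^2$, $f=\frac12\|\cdot\|^2$, $C=\mathbb R\times\{0\}$ and

$$\mathcal A(a,b)=\big(a,\ \operatorname{sgn}(b)\sqrt{|b|}\big).$$

This operator is monotone and continuous on $E$, it is $1$-Lipschitz on $C$, and $Sol(C,\mathcal A)=\{0\}$. Take $\mu=\rho_1=\delta_n=\frac12$ and $u=x_1=(1,1)$. Writing $x_n=(a_n,b_n)$, we find $y_n=((1-\rho_n)a_n,0)$ and

$$\begin{aligned}
a_{n+1}&=\tfrac12a_n+\tfrac12\big[\alpha_n+(1-\alpha_n)(1-\rho_n+\rho_n^2)a_n\big],\\
b_{n+1}&=\tfrac12b_n+\tfrac12\big[\alpha_n+(1-\alpha_n)\rho_n\sqrt{b_n}\big].
\end{aligned}$$

Thus $a_n,b_n\in(0,1]$, and the algorithm never stops. We note two facts.

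(a) *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $\rho_n\to0$.* Otherwise $\rho=\inf_n\rho_n>0$, and $x_n\to0$ by Theorem 3.6 and Remark 3.3(3). But the recursion gives $b_n\ge\rho^2$ for all $n$, by induction.

(b) *If $\rho_n\le\alpha_n$ and $a_n<\frac13$, then* $a_{n+1}-a_n\ge\frac12\alpha_n(1-2a_n)\ge\alpha_n/6$.

Now define $\{\alpha_n\}$ in stages $k=2,3,\dots$. In stage $k$, first use $\alpha_n=1/(n+1)$, at least once and until the step size is at most $1/k$. This takes finitely many steps by (a). Then use $\alpha_n=1/k$ until $a_n\ge\frac13$, which takes finitely many steps by (b).

Stage $k$ begins at an index $n\ge k-1$, so $1/(n+1)\le\alpha_n\le1/k$ throughout that stage. Hence $\alpha_n\to0$ and $\sum\alpha_n=\infty$. However, $a_n\ge\frac13$ infinitely often, so $\{x_n\}$ does not converge to the solution.
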